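# Metastability of an Adaptive Bloom Filter Algorithm for Elephant Detection

Claude

*Autonomous unpublished manuscript*

***Abstract*— The adaptive Bloom filter with the min-rule was designed to identify elephants without being tuned to the traffic. Its analysis has so far concerned traffic made only of mice, for which it was conjectured not to be metastable. We prove that it is metastable once elephants are included. In our model mice have one packet, and elephants have exponential lifetimes and a common Poisson packet rate. Under the same stationary traffic, a filter with $m$ counters can catch almost all elephants or miss almost all of them, in each case for a time exponential in $m$. For the supermarket rule with $d\ge2$ choices and a filling ratio $r\le 1/d$, the boundaries of both phases are found exactly, in the limit of a large detection threshold and long elephants. In this limit, a temporary flood of mice blinds the filter, and at suitable mice rates the invariant measures do not concentrate. Coexistence is also proved for conservative update when $dr^d<1$ and elephants are numerous, and in an explicit example with $d=2$, $r=50\%$ and a threshold of 20 packets.**

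## I. Introduction

A router cannot keep one counter per flow, yet operators need the addresses of the large flows, called elephants. Estan and Varghese [1] hash each flow to $d$ counters and declare it an elephant when all of them reach a threshold $C$. Two devices limit the noise. With the *min-rule*, only the smallest of the $d$ counters are incremented. With *shielding*, the packets of a detected flow no longer enter the filter. Azzana *et al.* [2] make the algorithm adaptive: all non null counters are decremented whenever their proportion reaches $r$. They note that an elephant slower than these refreshments is missed.

Chabchoub, Fricker, Meunier and Tibi [3] analyze this algorithm for $d=1$. Chabchoub, Fricker and Mohamed [4] treat the min-rule by means of the supermarket model. They single out one question as decisive in practice: can a filter that has been working well move to another regime, in which it works badly for a long time? On the basis of simulations, they conjecture that the invariant measures of their model converge to a Dirac mass. The models of [3] and [4] contain only small flows, called mice, so they describe neither shielding nor missed elephants.

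Later work covers the min-rule without refreshment [5], [6], filters that are erased when full [7], and the Elastic Sketch under stationary streams [8]. To our knowledge, the interaction between shielding and adaptive refreshment has not been analyzed. Multiple equilibria are known in loss networks (Gibbens *et al.* [9], Antunes *et al.* [10], Tibi [11]), and self-sustaining overloads are studied in distributed systems [12].

We answer the question of [4] for the complete algorithm, and the answer is yes. Undetected elephants fill the filter, a filter that fills quickly is refreshed often, and frequent refreshments keep the elephants undetected. We call this the *blind* phase. In the *alert* phase, nearly all elephants are shielded, refreshments are rare, and new elephants are soon caught. This does not contradict the conjecture of [4] on its own model. It shows that the conjecture does not extend to the algorithm in operation.

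Take one-packet mice and elephants sending at rate 1. Let $a$ and $b$ be their respective total packet rates per counter. For the supermarket rule with $r\le1/d$, a large threshold and long elephants, the two phases occupy the regions

$$\text{alert: } a<\frac rd,\qquad\qquad \text{blind: } a+b>\frac r{d-1}.$$

For the values $d=2$ and $r=1/2$ used in [4], they overlap for some traffic intensities as soon as elephants carry more than half of the packets. If elephants carry 90%, they overlap for $0.5<a+b<2.5$.

The mean-field equations of [4] are not available here, because an elephant returns to the same counters. We view the active elephants as a random hypergraph and bound the traffic inside *every* set of counters. The role of dense subsets is known for shortest-queue routing (Foss and Chernova [13], Cruise *et al.* [14]) and for static load balancing (Hajek [15], Anantharam and Salez [16]). We combine such bounds with an exponential potential in the style of Peres, Talwar and Wieder [17]. The difficulty is that the service rate is produced by the system itself. The potential is therefore centered so that refreshments leave it essentially unchanged.

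Section II gives the model and the results, and Section III proves the asymptotic ones. Section IV treats the threshold of 20 packets. Section V discusses the cause of the phenomenon and a remedy.

## II. The Markovian model with mice and elephants

### A. Description of the model

Fix $d\ge2$, $C\ge2$ and $r\in(0,1)$. The filter is one array of $m$ counters $x_i\in\{0,\dots,C\}$, and $R=\lceil rm\rceil$. Flows are hashed to independent uniform sets of $d$ counters. A packet of a detected flow is ignored. Any other packet is *inserted*, as follows.

1) If the smallest of its counters is less than $C$, an increment takes place. The *supermarket rule* increments one smallest counter, chosen uniformly. The *conservative rule* increments all of them.

2) If the smallest of its counters now equals $C$, the flow is detected.

3) If at least $R$ counters are non null, each of them is decremented. This is a refreshment.

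Between packets, fewer than $R$ counters are non null. Put $K=dC$ and $\kappa=1$ for the supermarket rule, and $K=C$ and $\kappa=d$ for the conservative rule. Thus $K$ is the nominal elephant size, and a packet adds at most $\kappa$ units.

Fix $a,b>0$. Mice have one packet and arrive as a Poisson process with rate $am$. Elephants arrive as a Poisson process with rate $bm/L$. Each stays active for an exponential time with mean $L$, during which it sends packets as a Poisson process with rate 1. Only a fraction at most $K/L$ of them send fewer than $K$ packets.

### B. A Markovian framework

Let $G(t)$ be the hypergraph on the counters whose edges are the hash sets of the active elephants. Let $H(t)\subset G(t)$ consist of the undetected ones. The quantity of interest is

$$n(t)=|H(t)|/m .$$

Elephants end undetected at rate $nm/L$, so $n/b$ is the proportion of missed elephants.

Both $(x,H)$ and $(x,H,G)$ are Markov processes. The hypergraph $G$ is an $M/M/\infty$ system, so it empties in finite mean time. From there $x=0$ can be reached, by mice that hit null counters during $C$ refreshments. Hence $(x,H,G)$ has a unique invariant measure $\pi_m$.

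Unless otherwise stated, the traffic is stationary: $G(0)$ has a Poisson number of independent uniform edges, with mean $bm$. The pair $(x(0),H(0))$ is arbitrary. A *warm start* is $x(0)=0$, $H(0)=\emptyset$. A *cold start* is $x(0)=0$, $H(0)=G(0)$, which is what happens when the filter is switched on in existing traffic.

Two conventions are used throughout.

- A property holds *with overwhelming probability* (w.o.p.) if, for some $c>0$ and all large $m$, it holds throughout $[0,e^{cm}]$ with probability at least $1-e^{-cm}$.
- A statement holds *for large thresholds* if there is $\zeta>0$ such that it holds whenever
$$C/\zeta\le L\le e^{\zeta C}.$$
Here $\zeta$ depends only on $d,r,a,b$ and the tolerance $\varepsilon$. A small $\zeta$ forces $C$ to be large. The parameters $C$ and $L$ are fixed before $m\to\infty$.

The *alert phase exists* if, for every $\varepsilon>0$ and for large thresholds, $n\le\varepsilon$ w.o.p. from a warm start. The *blind phase exists* if, in the same sense, $n\ge b-\varepsilon$ w.o.p. from a cold start.

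### C. Main results

*Theorem 1 (phase diagram):* Consider the supermarket rule with $r\le1/d$.

1) If $a<r/d$, the alert phase exists. If $a>r/d$, there is $\varepsilon>0$ such that, for large thresholds, the mean hitting time of $\{n>\varepsilon\}$ stays bounded as $m\to\infty$, uniformly in the initial state.

2) If $a+b>r/(d-1)$, the blind phase exists. If $a+b<r/(d-1)$, there is $\varepsilon>0$ such that, for large thresholds, $\mathbb P(n(t)\le b-\varepsilon)\to1$ for every $t\ge L$ and every start.

*Theorem 2:* Consider either rule, with $\kappa r^d<1$. There is $b_0=b_0(d,r)$ such that both phases exist when $a<r/d$ and $b\ge b_0$.

The condition $\kappa r^d<1$ always holds for the supermarket rule. For the conservative rule it holds for every $d$ when $r\le0.69$.

*Theorem 3:* Let the parameters be such that Theorem 1 or Theorem 2 gives both phases. There are $n_*\in(0,b)$ and $a_1>a$ such that the following holds for every small enough $\varepsilon>0$ and for large thresholds.

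1) There is $T_0$, independent of $m$, with this property. If the mice rate is $a_1$ on $[0,T_0]$ and $a$ afterwards, then from any start, w.o.p. $n(t)\ge b-\varepsilon$ for $t\ge T_0$.

2) At mice rate $a$, $\pi_m(n\le\varepsilon)\to1$.

3) For large $m$, there are mice rates $a_m\in[a,a_1]$ at which
$$\pi_m(n<n_*)=\tfrac12,\qquad \pi_m(n\ge b-\varepsilon)\to\tfrac12 .$$
At these rates, for some $c>0$, the stationary process stays on one side of $n_*$ during a time $e^{cm}$ with probability tending to 1.

Part 3 is the scenario feared in [4]: the filter alternates between macroscopically different regimes, with very long sojourns.

*Theorem 4:* Consider the supermarket rule with $d=2$, $r=1/2$ and $K=20$. Let $a=0.1$, $b=30$ and $L=10^6$. Then w.o.p. $n\le0.02$ from a warm start, and w.o.p. $n\ge29.9$ from a cold start.

Thus the same filter, on the same traffic, misses less than 0.07% or more than 99.6% of the elephants.

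## III. Analysis of the two phases

### A. The alert phase

Consider a time interval with $I$ inserted packets and $N$ refreshments. The filter initially holds less than $CR$ units, and a refreshment removes at least $R$. Hence

$$N\le C+\kappa I/R. \tag{1}$$

Suppose that a flow sends $j$ packets in the interval and remains undetected. Under the supermarket rule, each of them adds one to the sum of its counters, so $j-dN<dC$. Under the conservative rule, each adds one to their minimum, so $j-N<C$. In both cases,

$$j<2K+dI/R. \tag{2}$$

Let $J(\lambda,z)=z\log(z/\lambda)-z+\lambda$.

*Proposition 1:* Let $\rho,T,h>0$ satisfy

$$a+\frac{3h}2<\frac{\rho r}d,\qquad \frac{bT}L<\frac h2,\qquad p:=\mathbb P(\mathrm{Poisson}(T)<2K+\rho T)<\frac12 .$$

From any state with $n(0)\le h$, we have $n\le3h/2$ on $[0,T]$ and $n(T)\le h$ with probability at least $1-3e^{-cm}$, where

$$c=\min\Big\{J\Big(\frac{bT}L,\frac h2\Big),\ T J\Big(a+\frac{3h}2,\frac{\rho r}d\Big),\ -\frac h2\log\big(4p(1-p)\big)\Big\}.$$

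*Proof:* Extend the packet process of each elephant beyond its lifetime. By Chernoff's inequality, each of the following events fails with probability at most $e^{-cm}$.

- At most $hm/2$ elephants arrive in $[0,T]$.
- The mice, the elephants of $H(0)$ and the first $\lfloor hm/2\rfloor$ new elephants send at most $\rho Trm/d$ packets in $[0,T]$.
- At most $hm/2$ elephants of $H(0)$ have fewer than $2K+\rho T$ points of their packet process in $[0,T]$.

The first two give $n\le3h/2$ and $dI/R\le\rho T$. By (2) and the third, at most $hm/2$ elephants of $H(0)$ remain in $H(T)$. ∎

Assume $a<r/d$. Choose $\rho\in(ad/r,1)$, a small $h\le2\varepsilon/3$, and $T=4K/(1-\rho)$. As $\zeta\to0$, we have $T\to\infty$, $T/L\to0$ and $p\to0$. So the proposition applies, and $c\to\infty$. Applying it on successive intervals shows that the alert phase exists, for both rules and every $r$.

### B. The traffic inside a set of counters

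For a set $A$ of counters, let $e_G(A)$ be the number of edges of $G$ contained in $A$. Let $w(A)$ be the rate of inserted packets whose hash set lies in $A$. Then

$$w(A)\le W(A):=e_G(A)+am(|A|/m)^d .$$

The blind phase will follow from one condition.

**(D)** We have $\kappa r^d<1$, and there is $\gamma<(a+b)/(\kappa r)$ such that, for every $\delta>0$, w.o.p.
$$W(A)\le\gamma|A|+\delta m\quad\text{for all }|A|<R .$$

*Lemma 1:* Let $u_0\in(0,1)$ and $\beta_0=bu_0^{d-1}$. Suppose that

$$\alpha\ge\beta_0+\frac1{d-1},\qquad J(\beta_0,\alpha)\ge\log(e/u_0).$$

Then for every $\delta>0$, w.o.p. $e_G(A)\le\alpha|A|+\delta m$ for all $|A|\le u_0m$.

*Proof:* Fix a time. Let $|A|=um$ with $0<u\le u_0$, and put $\beta=bu^{d-1}$. The variable $e_G(A)$ is Poisson with mean at most $\beta um$. Chernoff's inequality with parameter $\log(\alpha/\beta)$ gives

$$\mathbb P\big(e_G(A)>\alpha|A|+\delta m/2\big)\le e^{-umJ(\beta,\alpha)}(\beta_0/\alpha)^{\delta m/2}.$$

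There are at most $(e/u)^{um}$ such sets. The function $u\mapsto J(\beta,\alpha)-\log(e/u)$ has derivative $(1-(d-1)(\alpha-\beta))/u\le0$, so it is nonnegative on $(0,u_0]$. The total probability is therefore at most $m(\beta_0/\alpha)^{\delta m/2}$.

Apply this on a time grid with mesh $\delta L/(4b)$. W.o.p., at most $\delta m/2$ elephants arrive between two grid points. ∎

The same grid argument gives $|G|\le2bm$ w.o.p.

*Lemma 2:* Condition (D) holds, with $\gamma$ independent of $C$ and $L$, in each of these cases:

1) $\kappa r^d<1$ and $b\ge b_0(d,r)$;

2) $\kappa=1$, $r\le1/d$ and $a+b>r/(d-1)$.

*Proof:* 1) Choose $s>r^{d-1}$ with $\kappa rs<1$. Since $J(br^{d-1},bs)=bJ(r^{d-1},s)$, Lemma 1 applies with $u_0=r$ and $\alpha=bs$ when $b$ is large. Take $\gamma=(a+b)s$.

2) Put $\theta_0=(a+b)/r$ and choose $\alpha\in(1/(d-1),\theta_0)$. For $u_0$ small, Lemma 1 applies and $\alpha+au_0^{d-1}<\theta_0$. This settles the sets with $|A|\le u_0m$.

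For larger sets, fix a time and let $p=1/((d-1)\theta_0)<1$. Build $G'$ by keeping each edge of $G$ with probability $p$, and adding a Poisson number of new uniform edges with mean $pam$. Then $G'$ is a Poisson hypergraph with $rm/(d-1)$ edges on average. The exploration of a component converges to a branching process with mean offspring $dr\le1$, which is almost surely finite.

Consider the numbers of vertices and of edges lying in hypertree components with at most $j$ vertices. They change by $O(j)$ when one edge is added or removed. By the bounded differences inequality, they are exponentially concentrated on the scale $m$. We can thus choose $j$ so that, outside an event of exponentially small probability, all but $u_0m/2$ vertices lie in such components. Put $\omega=u_0/(4j)$. The same argument with a larger size bound shows that at most $\omega m/(d-1)$ edges lie outside hypertree components.

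A set that meets a hypertree in $v\ge1$ vertices contains at most $(v-1)/(d-1)$ of its edges. A set with $|A|\ge u_0m$ meets at least $2\omega m$ hypertree components. Hence, outside an event of exponentially small probability,

$$(d-1)\,e_{G'}(A)\le|A|-\omega m\quad\text{for all }|A|\ge u_0m. \tag{3}$$

Now suppose that $G$ has a set with $|A|\ge u_0m$ and $W(A)>\theta_0(|A|-\omega m/2)$. Given $G$, the variable $e_{G'}(A)$ has mean $pW(A)-O(1)$, and its variance is at most its mean. By Chebyshev's inequality, (3) then fails with conditional probability at least $1/2$. So such a set exists with exponentially small probability.

The grid argument gives (D) with $\gamma=\max\{\alpha+au_0^{d-1},\theta_0(1-\omega/2)\}$. ∎

### C. A Lyapunov function

The *drift* of a jump process is the sum of its possible jumps multiplied by their rates.

*Lemma 3:* Let $Z$ be an adapted jump process with drift $D$, whose jumps have size $O(1/m)$ and total rate $O(m)$. For every $\varepsilon'>0$, w.o.p. there is an absolutely continuous $\tilde Z$ with $|\tilde Z-Z|\le\varepsilon'$ and $|\tilde Z'-D|\le\varepsilon'$ almost everywhere.

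*Proof:* Write $Z=Z(0)+\int D+M$. By the exponential martingale inequality, $M$ oscillates by more than $\varepsilon'$ on a given unit interval with exponentially small probability. Take a union bound, and replace $M$ by its linear interpolation at integer times. ∎

We stop the process if $n>2b$, so the total rate of relevant events is $O(m)$. Lemma 3 then allows us to integrate drift inequalities as differential inequalities. The error $\varepsilon'$ is chosen after all other constants, including $C$ and $L$. It is absorbed by the slack in the estimates and is not written. For functions of $x$, drifts refer to the increments only, and refreshments are treated separately.

Let $A_k=\{i:x_i\ge k\}$ and

$$\mu=\frac1R\sum_i x_i,\qquad y_i=x_i-\mu,\qquad \Phi=\frac1m\sum_i f(y_i),$$

where $f(y)=e^{\eta y}-1-\eta y$ for $y\ge0$, and $f(y)=0$ for $y<0$. This function is convex and satisfies $f'\ge\eta f$. For $0<\eta\le1$,

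$$\Delta f(y):=f(y+1)-f(y)\le f'(y+1)\le e^\eta f'(y)+2\eta^2. \tag{4}$$

The normalization of $\mu$ by $R$, rather than $m$, is the main point. Under the supermarket rule, a refreshment lowers $\mu$ by exactly 1. It does not change $y_i$ if $x_i>0$, and it keeps $y_i\le0$ if $x_i=0$. So it changes no $f(y_i)$. Under the conservative rule, it lowers $\mu$ by $1+O(1/m)$ and changes $\Phi$ by $O(1/m)$. This is negligible, since by (1) there are w.o.p. $O(1)$ refreshments per unit time.

Let $\ell m$ be the total rate of inserted packets, so that $\ell$ is the mice rate plus $n$. Consider the following property of the current state:

$$\ell\ge\ell_0\qquad\text{and}\qquad \kappa w(A)\le\frac{q\ell}r|A|+\delta m\quad\text{for all }|A|<R. \tag{5}$$

*Lemma 4:* Let $0<q<1$ and $\ell_0>0$. There are $\eta_0,\delta_0,B>0$, depending only on $q,\ell_0,r$, with the following property. Let $0<\eta\le\eta_0$, $0<\delta\le\delta_0$ and $T\ge BC$. Then w.o.p.

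$$\Phi(t)\le\varphi:=B(\eta+\delta e^{\eta C})+e^{\eta(C-T/B)},\qquad \mu(t)\le B\big(1+\sqrt\varphi/\eta\big)$$

at every time $t$ such that (5) holds on $[t-2T,t]$, or such that $x(0)=0$ and (5) holds on $[0,t]$.

*Proof:* There are three steps.

1) *Rates.* Let $c_i$ be the rate at which counter $i$ is incremented. Then $\theta=\sum_ic_i/R$ is the drift of $\mu$. A packet increments a counter of $A_k$ only if its hash set lies in $A_k$. It increments nothing exactly when its hash set lies in $A_C$. Hence

$$\sum_{i\in A_k}c_i\le\kappa\big(w(A_k)-w(A_C)\big),\qquad \theta R\ge\ell m-w(A_C).$$

Put $\theta_*=(1-q)\ell_0/2$ and $\delta_0=(1-q)\theta_*r/4$. Since $q|A_k|/R\le1$, property (5) gives, for large $m$,

$$\theta\ge\theta_*,\qquad \sum_{i\in A_k}c_i\le q\theta|A_k|+2\delta m\quad(1\le k\le C). \tag{6}$$

2) *Bound on $\Phi$.* By Taylor's formula, the drift of $\Phi$ is

$$\frac1m\sum_i\big(c_i\Delta f(y_i)-\theta f'(y_i)\big)+O(1/m).$$

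The value $f'(y_i)$ is a nondecreasing function of $x_i$ which vanishes at $x_i=0$. It is therefore a combination of the indicators of $A_1,\dots,A_C$, with nonnegative coefficients whose sum is at most $\eta e^{\eta C}$. By (6),

$$\sum_ic_if'(y_i)\le q\theta\sum_if'(y_i)+2\delta m\,\eta e^{\eta C}.$$

Choose $\eta_0\le\log2$ with $qe^{\eta_0}\le(1+q)/2$. By (4), the drift of $\Phi$ is at most

$$-\eta\theta\Big(\frac{1-q}2\,\Phi-2\eta\Big)+4\delta\eta e^{\eta C}+O(1/m).$$

So the excess of $\Phi$ over a constant multiple of $\eta+\delta e^{\eta C}$ decays exponentially, at rate at least $\eta\theta_*(1-q)/2$. We always have $\Phi\le e^{\eta C}$. For $B$ large, this gives $\Phi\le\varphi$ on $[t-T,t]$ in the first case of the lemma, and on $[0,t]$ in the second.

3) *Bound on $\mu$.* We have $\sum_{i\in A_1}y_i=\mu(R-|A_1|)$ and $f(y)\ge(\eta y^+)^2/2$. By the Cauchy–Schwarz inequality, on the interval of step 2,

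$$\mu\Big(1-\frac{|A_1|}R\Big)\le Y:=\frac{\sqrt{2\varphi}}{\eta r}. \tag{7}$$

Put $\Lambda=4/(1-q)$ and $Z=\mu+\Lambda(1-|A_1|/R)$, so that $\mu\le Z\le C+\Lambda$. By (6), null counters are incremented at total rate at least $(1-q)\theta R/2$. The drift of $Z$ is thus at most $\theta-2\theta\le-\theta_*$.

A refreshment changes $Z$ by at most $-1+\Lambda d/R+\Lambda(1-|A_1|/R)$, where $A_1$ is taken after the refreshment. If this change is positive, then $\Lambda(1-|A_1|/R)\ge1/2$. By (7), the new value of $Z$ is then at most $\Lambda(1+2Y)$.

In the first case of the lemma, $\theta_*T>2(C+\Lambda)$ for $B$ large, so some refreshment in $[t-T,t]$ increases $Z$. In the second case, $Z(0)=\Lambda$. Integrate from the last such refreshment, or from time 0 if there is none. This gives $\mu(t)\le\Lambda(1+2Y)+1$. ∎

### D. The blind phase

*Proposition 2:* Assume (D). There are $n_*\in(0,b)$ and $a_1>a$ such that the following holds for every $\varepsilon>0$ and for large thresholds. Let the mice rate be any deterministic function of time with values in $[a,a_1]$. Then w.o.p., uniformly in this function,

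$$n(t)\ge b-\varepsilon-(b-n(s))e^{-(t-s)/L} \tag{8}$$

for all $s\le t$ satisfying one of these conditions:

(i) $s=0$ and the start is cold;

(ii) $s\ge L$ and $n(s)\ge n_*$;

(iii) $s\ge L$ and the mice rate is $a_1$ on $[s-L,t]$.

*Proof:* Choose $0<n_1<n_*<b$ and $q\in(\kappa r^d,1)$ with $\kappa r\gamma\le q(a+n_1)$. We may assume that $\varepsilon<n_*-n_1$.

At mice rate $a'\ge a$, the bound in (D) holds with $\gamma'=\gamma+(a'-a)r^{d-1}$, and

$$\kappa r\gamma'\le q(a+n_1)+\kappa r^d(a'-a).$$

The right side is at most $q(a'+n_1)$. It is at most $qa'$ if $a'=a_1$ and $a_1$ is large. Hence for every $\delta>0$, w.o.p. (5) holds with $\ell_0=a$ whenever $n\ge n_1$ or the mice rate is $a_1$.

Apply Lemma 4 with $\eta=\eta_0$, $\delta=e^{-\eta C}$ and $T=BC$. Its bounds on $\Phi$ and $\mu$ do not depend on $C$ or $L$. Whenever they hold,

$$|A_{C-1}|\le\frac{m\Phi}{f(C-1-\mu)}\le B_1me^{-\eta C}.$$

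A packet can cause a detection only if its hash set lies in $A_{C-1}$. By (5), the detection rate is at most $B_2me^{-\eta C}$, where $B_1$ and $B_2$ do not depend on $C$ or $L$. For small $\zeta$ this is at most $\varepsilon m/(2L)$. The drift of $n$ is then at least

$$(b-\varepsilon/2-n)/L. \tag{9}$$

In case (iii), Lemma 4 applies on $[s,t]$ because $2T\le L$ for small $\zeta$. Integrating (9) gives (8).

In case (ii), note that the drift of $n$ never exceeds $b/L$. For small $\zeta$, $2Tb/L<n_*-n_1$, so $n\ge n_1$ on $[s-2T,s]$. In case (i), $x(0)=0$, and w.o.p. $n(0)\ge n_*$. In both cases Lemma 4, and hence (8), applies from time $s$ until $n$ falls below $n_1$. But the right side of (8) is at least $n_*-\varepsilon>n_1$, so this does not happen. ∎

By case (i), the blind phase exists under (D). Together with Lemma 2 and Section III-A, this proves Theorem 2 and the existence statements of Theorem 1.

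### E. Sharpness of the boundaries

In this subsection the rule is the supermarket rule. We prove the two remaining statements of Theorem 1.

*Proof for $a+b<r/(d-1)$:* Choose $\theta_1>(a+b)/r$ and an integer $j$ such that $v\theta_1<j$, where $v=(d-1)j+1$. Let $T=4vC/(j-v\theta_1)$. For large thresholds, $T\le L/2$.

The elephants active throughout $[t-T,t]$ form a Poisson hypergraph with between $bm/2$ and $bm$ edges on average. By the branching approximation and the concentration used in Lemma 2, with probability tending to 1 it has at least $4\varepsilon m$ hypertree components with $j$ edges. Here $\varepsilon>0$ depends only on $d,b,j$. By (1), with probability tending to 1 the interval contains at most $C+\theta_1T$ refreshments.

Suppose that no elephant of such a component is detected by time $t$. Then every packet they sent in the interval incremented one of their $v$ counters. The number of these packets is thus at most

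$$v(2C+\theta_1T)=(j+v\theta_1)T/2 .$$

For different components, these numbers are independent Poisson variables with mean $jT$. When $C$ is large, each exceeds the bound with probability at least $3/4$. So with probability tending to 1, at least $2\varepsilon m$ elephants of $G(t)$ are detected. Since $|G(t)|/m\to b$, the statement follows. ∎

*Proof for $a>r/d$:* The idea is that mice alone refresh the filter too fast for an isolated elephant. Choose $\eta_1\in(0,1)$ and $\nu>0$ with

$$e^{\eta_1}(1/d+\nu)\le a/r-\nu. \tag{10}$$

Choose $\xi\in(0,1/(8d))$ with $a(2\xi)^d/r<\nu$ and $da(2\xi)^{d-1}\le\nu$. Put $p_0=e^{-1-d^2b}/4$. Let $\varepsilon<\min\{1/(4d^2),\,p_0b/2\}$, and let $\sigma$ be the hitting time of $\{n>\varepsilon\}$. The initial state is arbitrary.

1) *The counters stay low.* Before $\sigma$, property (5) holds with $q=r^d$, $\ell_0=a$ and $\delta=\varepsilon$. Lemma 4 with $\eta=1/C$ and $T=L/2$ gives, w.o.p. for $L\le t<\sigma$,

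$$\mu(t)\le B+BC\Big(B(1/C+e\varepsilon)+e^{1-L/(2BC)}\Big)^{1/2}\le\xi C,$$

provided $\varepsilon$ and then $\zeta$ are small enough.

Let $\sigma'$ be the first time $t\ge L$ at which $n>\varepsilon$ or $\mu>\xi C$. On $[L,\sigma')$, at most $2\xi m$ counters are at least $C/2$. Therefore $\theta\ge a/r-\nu$ for large $m$. Moreover, mice increment each such counter at rate at most $\nu$. They increment any counter at rate at most $da$.

2) *A tagged elephant.* Consider an elephant arriving in $[L,2L]$ before $\sigma'$. With probability at least $1-2d\xi-d^2\varepsilon\ge1/2$, its counters are below $C/2$ and belong to no other edge of $H$. Independently, with probability at least $e^{-1-d^2b}$, it stays active until $2L$ and no elephant arriving in the meantime shares one of its counters. So it is *undisturbed*, meaning that all this holds, with probability at least $2p_0$.

Let $\Psi$ be the sum of $f(y_i)$ over its $d$ counters, with parameter $\eta_1$. Stop at time $2L\wedge\sigma'$, at its first disturbance, or at its detection. Refreshments do not change $\Psi$. Its own packets increment a smallest counter, so they contribute at most $d^{-1}\sum_i\Delta f(y_i)$ to the drift. The drift of $\Psi$ is thus at most

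$$\sum_i\big((1/d+\nu)\Delta f(y_i)-\theta f'(y_i)\big)+d^2a\,\Delta f(C/2)+O(1/m)\le B_3e^{\eta_1C/2},$$

by (4) and (10), with $B_3$ independent of $C$ and $L$. If the elephant is not disturbed on arrival, $\Psi$ starts below $de^{\eta_1C/2}$. Detection requires $\Psi\ge f(3C/4)$. By optional stopping, the process is stopped by a detection with probability at most

$$(d+B_3L)\,e^{\eta_1C/2}/f(3C/4)\le p_0$$

for small $\zeta$. Hence, with probability at least $p_0$, the elephant stays in $H$ at all later times up to $2L$ that precede $\sigma'$.

3) *Counting.* Let $V$ count the elephants arriving in $[L,2L]$ that have this property or do not arrive before $\sigma'$. Then $\mathbb EV\ge p_0bm$, and $V$ is bounded by a Poisson variable with mean $bm$. By the Paley–Zygmund inequality, $\mathbb P(V>p_0bm/2)\ge p_0^2/5$ for large $m$.

If $\sigma'>2L$, then $V\le|H(2L)|\le\varepsilon m<p_0bm/2$. So $\mathbb P(\sigma'\le2L)\ge p_0^2/5$, and step 1 gives $\mathbb P(\sigma\le2L)\ge p_0^2/6$. This bound is uniform in the initial state. The Markov property yields $\mathbb E\sigma\le12L/p_0^2$. ∎

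### F. Hysteresis and invariant measures

*Proof of Theorem 3:* Take $n_*$ and $a_1$ from Proposition 2, and let $\varepsilon<\min\{n_*,(b-n_*)/2\}$. Apply that proposition with tolerance $\varepsilon/3$, and put $T_0=L(1+\log(3b/\varepsilon))$.

1) Case (iii) gives $n(T_0)\ge b-2\varepsilon/3\ge n_*$. Case (ii) then gives $n\ge b-\varepsilon$ at later times.

2) For small $\zeta$, Proposition 1 applies with $h\le\varepsilon$ and $c>b+1$. Observe the stationary process at the times $kmT$, for $0\le k\le k_m=\lceil e^{(b+1/2)m}\rceil$. With probability tending to 1, $|G|\le m^2$ at all these times. If $|G|\le m^2$ at one of them, then $G$ is empty at the next one with probability at least $e^{-bm}/2$, for large $m$.

So with probability tending to 1, $G$ is empty at one of these times. From the first such time, apply Proposition 1 on at most $mk_m$ successive intervals. The probability of a failure is at most $3mk_me^{-cm}\to0$. Hence $\pi_m(n\le\varepsilon)=\mathbb P(n(k_mmT)\le\varepsilon)\to1$.

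3) By part 2, $\pi_m(n<n_*)\to1$ at mice rate $a$. By case (iii), $\pi_m(n<n_*)\to0$ at mice rate $a_1$. For fixed $m$, the measure $\pi_m$ is continuous in the mice rate. Indeed, these measures are tight because the law of $G$ is fixed, the balance equations pass to the limit, and their solution is unique. So there is $a_m$ with $\pi_m(n<n_*)=1/2$.

Consider the stationary process at this rate, and let $E_t=\{n(t)\ge n_*\}$. By case (ii), w.o.p. $E_L$ implies $n(L+T_0)\ge b-\varepsilon$. Since $b-\varepsilon>n_*$, it follows that $\pi_m(n\ge b-\varepsilon)\to1/2$.

Let $t_m=L+e^{cm}$, now with $c>0$ small. By case (ii), the union of the $E_s$ for $L\le s\le t_m$ is contained in $E_{t_m+T_0}$, up to a vanishing probability. This union contains $E_L$, and $\mathbb P(E_L)=\mathbb P(E_{t_m+T_0})$. So the probability of being below $n_*$ at time $L$ and reaching $n_*$ by time $t_m$ tends to 0. Conversely, up to a vanishing probability, $E_L$ implies $n(L)\ge b-\varepsilon$. Then (8) keeps $n$ above $b-2\varepsilon>n_*$ until $t_m$. ∎

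## IV. The threshold of 20 packets

Here $d=2$, $r=1/2$ and $C=10$, as in the experiments of [4]. The constants are explicit, and no simulation is involved.

*Proof of Theorem 4:* For the warm start, use Proposition 1 with $\rho=1/2$, $T=200$ and $h=0.013$. Its conditions read $0.1195<0.125$, $0.006<0.0065$ and $\mathbb P(\mathrm{Poisson}(200)<140)<1/2$. Hence w.o.p. $n\le0.0195$.

For the cold start, apply Lemma 1 with $(u_0,\alpha)=(z_k,\alpha_k)$ from the following table.

| $k$ | $z_k$ | $\alpha_k$ | $J(30z_k,\alpha_k)$ exceeds | $\log(e/z_k)$ is below |
|---|---|---|---|---|
| 1 | 0.5 | 23 | 1.83 | 1.70 |
| 2 | 0.2 | 12.5 | 2.67 | 2.61 |
| 3 | 0.066 | 7 | 3.81 | 3.72 |
| 4 | 0.012 | 4 | 5.99 | 5.43 |
| 5 | 0.0012 | 2.5 | 8.13 | 7.73 |

For $k>5$, put $z_k=0.06\,z_{k-1}$ and $\alpha_k=2.5$. Let $\gamma_k=\alpha_k+0.05$, which accounts for the mice. For every $\delta>0$, w.o.p.

$$w(A)\le\gamma_k|A|+\delta m\quad\text{whenever }|A|\le z_km .$$

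The numerical inequalities below are strict, and so absorb $\delta$ and the errors of Lemma 3.

Work until the first time at which $n<29.9$. Before it, $\ell\ge30$. The drift of $u=|A_1|/m$ is at least $30-\gamma_1u$. So the time to the next refreshment is always less than $\tau=0.0211$, because

$$\int_0^{1/2}\frac{du}{30-23.05u}=0.02103\ldots$$

Let $M_k=m^{-1}\sum_{j\ge k}|A_j|$. A refreshment replaces $M_k$ by $M_{k+1}$, and the drift of $M_{k+1}$ is at most $w(A_k)/m$. In particular, the drift of

$$M_2-\int_0^u\frac{\gamma_1s\,ds}{30-\gamma_1s}$$

is nonpositive, up to the errors just mentioned. The integral equals $0.1309\ldots$ at $u=1/2$. Thus $M_2$ gains less than $0.131$ between refreshments.

Direct computation gives

$$z_2>z_3+0.131,\qquad z_{k+1}>z_{k+2}+\tau\gamma_kz_k\quad(k\ge2). \tag{11}$$

We claim that $M_k\le z_k$ for all $k\ge2$ at all times. Suppose that this holds up to some refreshment. Just after it, $M_k\le z_{k+1}$, which is also true at time 0. Until the next refreshment, the first inequality of (11) gives $M_2\le z_2$. If $M_k\le z_k$ throughout this period, then $|A_k|\le z_km$, so $M_{k+1}$ gains at most $\tau\gamma_kz_k$. The second inequality gives $M_{k+1}\le z_{k+1}$, and the claim follows.

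The detection rate is therefore at most $w(A_9)$, and $\gamma_9z_9<4\cdot10^{-8}$. So the drift of $n$ is at least $(29.96-n)/L$. Since w.o.p. $n(0)>29.95$, the level $29.9$ is not reached. ∎

The value $b=30$ was chosen so that these estimates can be checked by hand. The asymptotic boundary of Theorem 1 for $a=0.1$ is $b=0.4$.

## V. Discussion

In Theorem 4, the filter is refreshed about once every four time units at most in the alert phase, and more than 47 times per time unit in the blind phase. Such a difference requires shielding, which explains why a model with one-packet flows cannot show it.

*Proposition 3:* Suppose that every packet is inserted. Two filters that receive the same packets, with the same tie-breaking order for each packet, perform numbers of refreshments that differ by at most $C$. This holds at all times, for both rules and any initial states.

*Proof:* Let $N$ count the refreshments, and put $X_i=x_i+N$. We show that the order $X\le X'$, $N\le N'$ is preserved.

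Suppose that the first filter increments counter $i$ and that $X_i=X_i'$. Then $i$ is also smallest in the second filter. Under the supermarket rule it is still the first such counter. Moreover $X_i'<N'+C$. So the second filter increments $i$ too. If the first filter is then refreshed and $N=N'$, so is the second. A refreshment replaces $X_i$ by $\max(X_i,N)$ with the new value of $N$, which preserves the order.

Adding $C$ to $N'$ and to every $X_i'$ commutes with the dynamics, and makes the order hold initially. Hence $N\le N'+C$, and the reverse inequality follows by symmetry. ∎

Removing shielding is not a remedy, since it imposes the full load of the blind phase permanently. Erasing the filter and the list of detected flows is a cold start, so it does not help either. A *slow start* does. Give each flow an independent uniform mark in $[0,1]$, by one more hash function. During $[0,S]$, ignore a packet arriving at time $t$ if its mark exceeds $t/S$.

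*Proposition 4:* Consider either rule, with $a<r/d$, and let $\varepsilon>0$. There is $\zeta>0$ such that, if $C\ge1/\zeta$ and $L,S\ge C/\zeta$, then after a slow start from any state of the filter, w.o.p. $n(t)\le\varepsilon$ for $t\ge S$.

*Proof:* Say that an active elephant is admitted once its mark is at most $t/S$. None is admitted at time 0. In an interval of length $T$, the number of admissions is dominated by a Poisson variable with mean $bmT(1/L+1/S)$. The argument of Section III-A applies to the admitted undetected elephants, with admissions in place of arrivals. From time $S$ on, every elephant is admitted. ∎

The blind phase is therefore not forced by a lack of memory. When $a<r/d$, the same filter handles any fixed density $b$ of long enough elephants, provided that it meets them gradually.

## VI. Conclusion

With elephants in the traffic, the adaptive Bloom filter can remember its history for an exponentially long time. For the supermarket rule with $r\le1/d$ and large thresholds, the alert phase ends at $a=r/d$ and the blind phase begins at $a+b=r/(d-1)$. Where they overlap, a temporary flood moves the filter to the blind phase and a slow start brings it back.

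Three questions are left open: the existence of phases in which only part of the elephants are missed, the exact boundaries for the conservative rule, and the extension to unequal packet rates and heavy-tailed lifetimes.

## References

[1] C. Estan and G. Varghese, "New directions in traffic measurement and accounting," in *Proc. Sigcomm'02*, 2002.

[2] Y. Azzana, Y. Chabchoub, C. Fricker, F. Guillemin, and P. Robert, "Adaptive algorithms for the identification of large flows in IP traffic," arXiv:0901.4846, 2009.

[3] Y. Chabchoub, C. Fricker, F. Meunier, and D. Tibi, "Analysis of an algorithm catching elephants on the Internet," in *Fifth Colloquium on Mathematics and Computer Science*, DMTCS Proceedings, 2008.

[4] Y. Chabchoub, C. Fricker, and H. Mohamed, "Analysis of a Bloom filter algorithm via the supermarket model," arXiv:0903.2134, 2009.

[5] Y. Ben Mazziane, S. Alouf, and G. Neglia, "A formal analysis of the Count-Min sketch with conservative updates," arXiv:2203.14549, 2022.

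[6] É. Fusy and G. Kucherov, "Phase transition in count approximation by Count-Min sketch with conservative updates," arXiv:2203.15496, 2022.

[7] K. Dozier, L. Salamatian, and D. Rubenstein, "Technical report: Modeling average false positive rates of recycling Bloom filters," arXiv:2401.02647, 2024.

[8] Y. Ben Mazziane, Vinay Kumar B. R., and O. Marfoq, "Elastic Sketch under random stationary streams: Limiting behavior and near-optimal configuration," arXiv:2603.16786, 2026.

[9] R. J. Gibbens, P. J. Hunt, and F. P. Kelly, "Bistability in communication networks," in *Disorder in Physical Systems*. Oxford University Press, 1990.

[10] N. Antunes, C. Fricker, P. Robert, and D. Tibi, "Stochastic networks with multiple stable points," *Ann. Probab.*, vol. 36, no. 1, pp. 255–278, 2008.

[11] D. Tibi, "Metastability in communication networks," arXiv:1002.0796, 2010.

[12] A. Farahbakhsh, Q. Lu, L. Alvisi, A. Haeberlen, and R. Van Renesse, "Characterizing metastable faults and failures," arXiv:2606.00942, 2026.

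[13] S. Foss and N. Chernova, "On the stability of a partially accessible multi-station queue with state-dependent routing," *Queueing Systems*, vol. 29, pp. 55–73, 1998.

[14] J. Cruise, M. Jonckheere, and S. Shneer, "Stability of JSQ in queues with general server-job class compatibilities," arXiv:2001.09921, 2020.

[15] B. Hajek, "Performance of global load balancing by local adjustment," *IEEE Trans. Inform. Theory*, vol. 36, no. 6, pp. 1398–1414, 1990.

[16] V. Anantharam and J. Salez, "The densest subgraph problem in sparse random graphs," *Ann. Appl. Probab.*, vol. 26, no. 1, pp. 305–327, 2016.

[17] Y. Peres, K. Talwar, and U. Wieder, "Graphical balanced allocations and the $(1+\beta)$-choice process," *Random Structures Algorithms*, vol. 47, no. 4, pp. 760–775, 2015.
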